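\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{Continuous Equality Knapsack with Majority\\ and Other Count-Based Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A budget is divided among $n$ independent trials. A trial that receives $x\in[a,b]$ succeeds with probability $f(x)$, and we maximize the expected utility of the number of successes. For linear $f$, a theorem of Hoeffding gives an optimum with at most one value strictly between the bounds. We determine how far this extends. One interior value suffices for all utilities exactly when $f$ solves a Riccati equation with constant coefficients. For analytic $f$, a number of values independent of $n$ suffices except for one class of functions, which we characterize by operator monotonicity. For the probit function $\Phi$ and increasing utilities, the number needed has order $\Phi(-b)^{-1/2}$. Nevertheless, one value is enough to maximize the probit probability of a majority, and the optimum is one of $n$ explicit points. This last result holds over every permutohedron. It shows that packing and cracking is exactly optimal for winning a majority of finitely many districts with independent normal shocks.
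\end{abstract}

\section{Introduction}

This paper concerns a knapsack problem whose items are independent trials and whose payoff depends on how many of them succeed.

\begin{definition}
A \emph{link} is a twice continuously differentiable function $f\colon[a,b]\to[0,1]$ with $f'>0$. Given a link, a \emph{utility} $u\colon\{0,\dots,n\}\to\R$ and a budget $M\in[na,nb]$, the Bernoulli Knapsack problem is
\begin{equation}\label{BK}\tag{BK}
\max\Big\{F(\x)=\E\,u(S)\ :\ \sum_{i=1}^n x_i=M,\ \x\in[a,b]^n\Big\},
\end{equation}
where $S$ is a sum of independent Bernoulli variables with means $p_i=f(x_i)$.
\end{definition}

For $u(s)=s$ the objective is $\sum_i f(x_i)$. Fravel, Hildebrand and Travis \cite{FHT} came to this case from redistricting, where $x_i$ describes the makeup of a district, $f$ is the normal distribution function $\Phi$, and $S$ counts seats. For antisymmetric sigmoids they showed that some optimum is \emph{trine}, meaning that its entries lie in $\{a,y,b\}$ for a single $y$. Their algorithms rest on this fact. Often, however, the goal is a majority of the seats, or a system in which at least $k$ components work. The objective is then neither separable nor concave.

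Call a coordinate \emph{free} if it lies in $(a,b)$, and call the distinct values of the free coordinates the \emph{levels} of a solution. A trine solution is one with at most one level.

\begin{definition}
The \emph{level number} $\ell(f)\in\{1,2,\dots,\infty\}$ is the least $r$ such that, for all $n$, $M$ and $u$, some optimal solution of \eqref{BK} has at most $r$ levels. The number $\ell^+(f)$ is defined in the same way with $u$ nondecreasing. The \emph{profile} of $f$ is the function $I=f'\circ f^{-1}$ on $J=[f(a),f(b)]$.
\end{definition}

The level number turns out to be governed by the Loewner matrices of the profile. The three standard links of binary regression have similar graphs, but their level numbers are very different. Here $\varphi=\Phi'$.
\[
\begin{array}{l|ccc}
\textbf{Link} & f(x) & I(p) & \ell(f)\\ \hline
\text{logit} & e^x/(1+e^x) & p(1-p) & 1\\
\text{probit} & \Phi(x) & \varphi(\Phi^{-1}(p)) & \Theta\big(\Phi(-\max(b,-a))^{-1/2}\big)\\
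\text{complementary log-log} & 1-\exp(-e^x) & -(1-p)\log(1-p) & \infty
\end{array}
\]

\paragraph{Prior work}
Hoeffding \cite{Hoeffding} proved that $\ell(f)=1$ for $f(x)=x$. Arnosti and Ma \cite[Theorem 4]{AM} obtained the same structure under any single constraint that fixes an expectation $\E\,g(S)$. A logit budget has this form, since it reads $\prod p_i=e^M\prod(1-p_i)$, so the first row of the table is essentially theirs. Derman, Lieberman and Ross \cite{DLR} posed the problem of maximizing $\Pr(S\ge k)$ under a budget in 1974. They gave conditions for an equal split to be optimal and treated the linear link in detail. For separable S-shaped objectives, optima with one exceptional coordinate appear in Ginsberg \cite{Ginsberg} and in A\u{g}ral{\i} and Geunes \cite{AG}.

Districting under uncertainty goes back to Owen and Grofman \cite{OG}. Gul and Pesendorfer \cite{GP} showed that, with a continuum of districts, a party seeking a majority should segregate its least favorable voters and pool the rest. Kolotilin and Wolitzky \cite{KW} also use a continuum, and remark that a finite number of districts would make the analysis substantially harder. These models include a shock common to all districts. We work with finitely many districts, and allow a common shock only in Theorem~\ref{thm:shape}(b).

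We borrow three ideas. Perturbing the coefficients of a real-rooted polynomial is the method of Riener's proof \cite{Riener} of Timofte's degree principle \cite{Timofte}. Sums over the roots of a polynomial were studied as functions of its coefficients by Jozsa and Mitchison \cite{JM} and by Borisov, Neff, Sra and Thiel \cite{BNST}. The relation between Loewner matrices and operator monotonicity, including its conditionally definite form, is classical \cite{Donoghue,BS}.

\paragraph{Contributions and outline}
Our first main result (Theorem~\ref{thm:dichotomy}) identifies all analytic links with finite level number. It is accompanied by a characterization of the links with $\ell(f)=1$ (Theorem~\ref{thm:riccati}) and by matching bounds for the probit link (Theorem~\ref{thm:probit}). Our second main result (Theorem~\ref{thm:majority}) solves the probit majority problem exactly, even with additional majorization inequalities.

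Section~\ref{sec:kkt} shows that the Hessian at a stationary point, restricted to distinct levels, depends on $n$ and $u$ only through a scalar factor. Section~\ref{sec:coef} reformulates the problem so that the objective is affine, and derives the results on level numbers. Section~\ref{sec:majority} treats majorities and is independent of Section~\ref{sec:coef}.

\section{Structure of Stationary Solutions}\label{sec:kkt}

Write $F(\x)=G(p_1,\dots,p_n)$. The polynomial $G$ is symmetric and affine in each variable. Every such polynomial comes from a utility: take $u(s)$ to be its value at $s$ ones and $n-s$ zeros. Subscripts on $F$ and $G$ denote partial derivatives. We have
\begin{equation}\label{eq:basic}
F_i=I(p_i)G_i\qquad\text{and}\qquad G_i-G_j=(p_j-p_i)G_{ij}.
\end{equation}
Square brackets denote divided differences, so that $I[p,p']=(I(p)-I(p'))/(p-p')$ and $I[p,p]=I'(p)$. The matrix $(I[p_i,p_j])_{i,j}$ is the \emph{Loewner matrix} of $I$ at the points $p_i$.

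\begin{lemma}\label{lem:hessian}
Let $f$ be a link and $u$ a utility.
\begin{enumerate}[(a)]
\item If $x_1,\dots,x_r$ are distinct and $F_1=\dots=F_r=\lambda$ at $\x$, then $F_{ij}=\lambda I[p_i,p_j]$ for all $i,j\le r$.
\item Let $\x$ be an optimal solution of \eqref{BK} with the fewest free coordinates. Suppose its levels are $x_1,\dots,x_r$ with $r\ge2$. Then there is $\lambda\ne0$, positive if $u$ is nondecreasing, such that
\[
\lambda\sum_{i,j\le r}\xi_i\xi_jI[p_i,p_j]\le0\qquad\text{whenever}\quad\sum_{i\le r}\xi_i=0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $G_i=\lambda/I(p_i)$ and $f''(x_i)=I'(p_i)I(p_i)$, so $F_{ii}=f''(x_i)G_i=\lambda I'(p_i)$. For $i\ne j$, equation \eqref{eq:basic} gives
\[
F_{ij}=I(p_i)I(p_j)\,\frac{\lambda/I(p_i)-\lambda/I(p_j)}{p_j-p_i}=\lambda I[p_i,p_j].
\]

(b) The free coordinates share a partial derivative $\lambda$, which is nonnegative if $u$ is nondecreasing. By (a), the stated inequality is the second-order necessary condition. If $\lambda=0$, then $G_1=G_2=0$, and $G_{12}=0$ by \eqref{eq:basic}. With the other coordinates fixed, $G$ is then constant in $(p_1,p_2)$. Moving $x_1$ and $x_2$ apart until one reaches a bound gives an optimum with fewer free coordinates, a contradiction.
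\end{proof}

\section{A Coefficient-Space Model}\label{sec:coef}

Up to permutation, a solution is determined by the monic polynomial
\[
P(t)=\prod_{i=1}^n(t-p_i).
\]
The symmetric multiaffine functions of $p_1,\dots,p_n$ are exactly the affine functions of the coefficients of $P$. Thus \eqref{BK} maximizes an arbitrary affine function over a curved set of coefficient vectors.

\subsection{General Links}

\begin{lemma}\label{lem:rational}
Suppose $I=N/Q$ for coprime real polynomials $N$ and $Q$, and let $D=\max(\deg N,\ \deg Q+2)$. Then $\ell(f)\le D-1$.
\end{lemma}

\begin{proof}
Among the optimal solutions, choose one whose coefficient vector has the largest Euclidean norm. Suppose it has $D$ distinct levels $x_1,\dots,x_D$. Put $\Pi(t)=\prod_{i\le D}(t-p_i)$ and $\Pi_\epsilon=\Pi+\epsilon N$. For small $|\epsilon|$, the polynomial $\Pi_\epsilon$ has degree $D$ and simple roots $p_i(\epsilon)$ in the interior of $J$. They satisfy $dp_i/d\epsilon=-N(p_i)/\Pi_\epsilon'(p_i)$. Since $(f^{-1})'=Q/N$,
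\[
\frac{d}{d\epsilon}\sum_{i\le D}f^{-1}(p_i(\epsilon))=-\sum_{i\le D}\frac{Q(p_i(\epsilon))}{\Pi_\epsilon'(p_i(\epsilon))}=0.
\]
The last sum vanishes because it adds up all residues of $Q/\Pi_\epsilon$, and $\deg Q\le D-2$. So the perturbed solutions are feasible. If $N_D$ is the coefficient of $t^D$ in $N$, their polynomials are
\[
P+\frac{\epsilon}{1+\epsilon N_D}\,(N-N_D\Pi)\,\frac P\Pi .
\]
Here $N\ne N_D\Pi$, because $N$ has no zero in $J$. Hence $P$ lies inside a segment of feasible polynomials. The objective is affine, so the whole segment is optimal. Some point of it has larger norm, a contradiction.
\end{proof}

\begin{theorem}[Links with trine optima]\label{thm:riccati}
A link has $\ell(f)=1$ if and only if $f'=\alpha_0+\alpha_1f+\alpha_2f^2$ for some real constants $\alpha_0,\alpha_1,\alpha_2$.
\end{theorem}

\begin{proof}
The condition says that $I$ is a polynomial of degree at most two, so it is sufficient by Lemma~\ref{lem:rational}.

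Conversely, let $\ell(f)=1$, $n=2$ and $2a<M<2b$. The feasible points with $x_1\le x_2$ form a segment whose only trine points are its ends. In coefficient space this segment becomes a plane arc. If the arc left the line through its ends, then some affine function would vanish at both ends and be positive elsewhere on the arc. That instance would have no trine optimum. Hence the arc lies on a line, and $F$ is constant on the segment for some nonconstant $G$.

At an inner point of the segment we have $F_1=F_2=\lambda$. Also $\lambda\neq0$, since otherwise $G_1=G_2=G_{12}=0$ and $G$ is constant. By Lemma~\ref{lem:hessian}(a), $I'(p_1)+I'(p_2)=2I[p_1,p_2]$. As $M$ varies, this holds for all $p_1<p_2$ in the interior of $J$. For fixed $p_1$, the function $g(p)=I(p)-I(p_1)-I'(p_1)(p-p_1)$ therefore solves $g'=2g/(p-p_1)$ for $p>p_1$. So it is a multiple of $(p-p_1)^2$ there. Since $p_1$ is arbitrary, $I$ has degree at most two.
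\end{proof}

We now assume that $f$ is \emph{analytic}, by which we mean real-analytic on a neighborhood of $[a,b]$. Write $I_l(p)=I^{(l)}(p)/l!$ and define the Hankel matrices
\[
\mathcal H_n(p)=\big(I_{i+j-1}(p)\big)_{i,j=2}^n .
\]
The next lemma is a partial converse to Lemma~\ref{lem:hessian}. It produces global optima with many levels.

\begin{lemma}\label{lem:expose}
Let $f$ be analytic, $n\ge2$, $x_0\in\{a,b\}$ and $p_0=f(x_0)$. Suppose $\mathcal H_n(p_0)$ is positive or negative definite. If $M\in(na,nb)$ is close enough to $nx_0$, then every feasible $\x^*$ is, up to permutation, the unique optimum of \eqref{BK} for some $u$. In particular $\ell(f)\ge n$.

In the negative definite case, $u$ can be chosen so that
\begin{equation}\label{eq:increments}
u(s+1)-u(s)=\frac1{2\pi\ii}\oint\frac{(t-1)^s\,t^{n-1-s}}{I(t)\,P^*(t)}\,dt ,
\end{equation}
where $P^*$ is the polynomial of $\x^*$ and the contour is a small circle about $p_0$ enclosing its roots.
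\end{lemma}

\begin{proof}
Fix a small closed disc about $p_0$ on which $I$ is holomorphic and nonzero, and integrate over its boundary. Use affine coordinates $\xi\in\R^n$ on coefficient space, defined by
\[
P(t)=(t-p_0)^n(1+R(t)),\qquad R(t)=\sum_{i=1}^n\xi_i(t-p_0)^{-i}.
\]
For $\xi$ near $0$, define the analytic function
\[
\Psi(\xi)=-\frac1{2\pi\ii}\oint\frac{\log(1+R(t))}{I(t)}\,dt .
\]
Since $1/I=(f^{-1})'$, integration by parts and the argument principle give $\Psi(\xi)=\sum_i x_i-nx_0$ whenever $\xi$ comes from a point $\x$.

At $\xi=0$, the first and second differentials of $\Psi$ are $-\Res(R/I)$ and $\Res(R^2/I)$, with residues taken at $p_0$. Write $R/I=\tilde R+h$, where $\tilde R=\sum_{i=1}^n\eta_i(t-p_0)^{-i}$ and $h$ is holomorphic. The map $\xi\mapsto\eta$ is a linear bijection, and the first differential is $-\eta_1$. The product $R\tilde R$ has no term of order $-1$, so $\Res(I\tilde R^2)+\Res(I\tilde Rh)=0$. Therefore
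\[
\Res(R^2/I)=\Res(I\tilde R^2)+2\Res(I\tilde Rh)=-\Res(I\tilde R^2)=-\sum_{i,j=1}^n\eta_i\eta_jI_{i+j-1}(p_0).
\]
On the kernel $\eta_1=0$ of the first differential, the Hessian of $\Psi$ is thus represented by $-\mathcal H_n(p_0)$.

Suppose $\mathcal H_n(p_0)$ is negative definite. For large $L$, the function $e^{L\Psi}$ has positive definite Hessian at $0$, so it is strictly convex on a ball $U$ about $0$. If $M$ is close to $nx_0$, all coordinates of all feasible points are close to $x_0$, because $x_0$ is a bound. The \emph{entire} feasible set then maps into $U$, and $\Psi$ is constant on its image. Strict convexity gives $\nabla\Psi(\xi^*)\cdot(\xi-\xi^*)<0$ for every feasible $\xi\ne\xi^*$. Up to a constant, this affine function is
\[
G(p_1,\dots,p_n)=-\frac1{2\pi\ii}\oint\frac{\prod_i(t-p_i)}{I(t)P^*(t)}\,dt .
\]
It has $\x^*$ as its unique maximizer, and evaluating it at zero-one vectors gives \eqref{eq:increments}. In the positive definite case, use $-\Psi$ and $-G$. Finally, since $na<M<nb$, some feasible point has $n$ levels.
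\end{proof}

A function $g$ is \emph{operator monotone} on $J$ if $X\preceq Y$ implies $g(X)\preceq g(Y)$ for Hermitian matrices of every size with spectra in $J$. We use the following form of Loewner's theorem \cite{Donoghue}.

\begin{prop}[Loewner]\label{prop:loewner}
Let $g$ be real-analytic on a neighborhood of a compact interval $J$, and let $p_0\in J$. The following are equivalent.
\begin{enumerate}[(a)]
\item $g$ is operator monotone on $J$.
\item The matrices $\big(g^{(i+j-1)}(p_0)/(i+j-1)!\big)_{i,j=1}^n$ are positive semidefinite for all $n$.
\item $g(p)=g(p_0)+\int\frac{p-p_0}{1-s(p-p_0)}\,d\nu(s)$ on $J$, where $\nu$ is a finite nonnegative measure with compact support, and $1-s(p-p_0)>0$ for all $p\in J$ and $s\in\operatorname{supp}\nu$.
\end{enumerate}
\end{prop}

The point $p_0$ may be an end of $J$. In that case (b) follows from (a) by continuity. Hamburger's theorem then gives the formula in (c) near $p_0$, and Stieltjes inversion shows that its poles avoid $J$.

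\begin{theorem}[Dichotomy]\label{thm:dichotomy}
An analytic link has $\ell(f)=\infty$ if and only if both of the following hold.
\begin{enumerate}[(a)]
\item The profile $I$ is not a rational function.
\item For some $p_0\in J$, the function $g(p)=I[p,p_0,p_0]$ or its negative is operator monotone on $J$.
\end{enumerate}
In that case, for every $n$ there is an instance whose optimum is unique up to permutation and has $n$ levels.
\end{theorem}

\begin{proof}
Suppose $\ell(f)=\infty$. Lemma~\ref{lem:rational} gives (a). By Lemma~\ref{lem:hessian}(b), there are a sign $\varepsilon$ and arbitrarily large finite subsets of $J$ at which the Loewner matrix of $\varepsilon I$ is positive semidefinite on vectors with sum zero.

Fix $n\ge 2$. By pigeonhole and compactness, these sets contain $n$-point subsets $\{p_1,\dots,p_n\}$ that shrink to a point $p\in J$ along a subsequence. For $i\ge2$, the divided difference at $p_1,\dots,p_i$ is a combination of point values whose coefficients sum to zero. Applying these combinations to the rows and columns of the Loewner matrix gives
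\[
\varepsilon\big(I[p_1,\dots,p_i,p_1,\dots,p_j]\big)_{i,j=2}^n\succeq0 .
\]
In the limit, $\varepsilon\mathcal H_n(p)\succeq0$. The sets $\{p\in J:\varepsilon\mathcal H_n(p)\succeq0\}$ are thus nonempty, compact and decreasing in $n$, so they share a point $p_0$. The $l$th Taylor coefficient of $g=I[\,\cdot\,,p_0,p_0]$ at $p_0$ is $I_{l+2}(p_0)$. By Proposition~\ref{prop:loewner}, $\varepsilon g$ is operator monotone.

Conversely, assume (a) and (b). By Proposition~\ref{prop:loewner}, $I$ differs by a polynomial of degree at most two from
\[
\varepsilon\int\frac{(p-p_0)^3}{1-s(p-p_0)}\,d\nu(s)
\]
for some sign $\varepsilon$. By (a), $\nu$ has infinite support. For $l\ge3$, the $l$th Taylor coefficient of the integrand at $p$ is $s^{l-3}(1-s(p-p_0))^{-l-1}$. Hence, for every $p\in J$ and $\eta\ne0$,
\[
\varepsilon\,\eta^{\top}\mathcal H_n(p)\eta=\int\Big(\sum_{i=2}^n\frac{\eta_i\,s^{i-2}}{(1-s(p-p_0))^{i}}\Big)^2d\nu(s)>0,
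\]
since a nonzero rational function has finitely many zeros. Lemma~\ref{lem:expose} now applies for every $n\ge2$.
\end{proof}

For example, the complementary log-log link has $I_l(p)=-(1-p)^{1-l}/(l(l-1))$ for $l\ge2$. So
\[
-\eta^\top\mathcal H_n(p)\eta=\int_0^1\Big(\sum_{i=2}^n\eta_i\,s^{i-2}(1-p)^{1-i}\Big)^2s(1-s)\,ds>0
\]
for $\eta\neq0$, and its level number is infinite on every interval.

\begin{corollary}[Enumeration]
Suppose an analytic link fails (a) or (b) of Theorem~\ref{thm:dichotomy}. Then $r=\ell(f)$ is finite, and every instance of \eqref{BK} reduces to $O(n^{r+1})$ problems in at most $r-1$ real variables.
\end{corollary}

\begin{proof}
Enumerate the multiplicities of $a$, $b$ and the levels, and eliminate one level using the budget.
\end{proof}

\subsection{The Probit Link}

In this subsection $I=\varphi\circ\Phi^{-1}$ on $(0,1)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We first write the relevant quadratic forms as a difference of two integrals.

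\begin{lemma}\label{lem:rep}
There are $\beta\ge0$ and a positive nondecreasing function $w$ on $(0,\infty)$ such that, with $W(y)=\int_0^yw$, the following hold.
\begin{enumerate}[(a)]
\item $W(y)\ge cy^2$ for $y\le1$, and $W(y)\le C(1+y)^{3/2}$ for all $y$.
\item Define
\[
\mathcal Q(R)=\int_0^\infty R(1+y)^2W(y)\,dy-\int_0^\infty R(-y)^2W(y)\,dy .
\]
If $R(t)=\sum_i\xi_i/(t-p_i)$ with $p_i\in(0,1)$ and $\sum_i\xi_i=0$, then $\mathcal Q(R)=-\sum_{i,j}\xi_i\xi_jI[p_i,p_j]$. If $R(t)=\sum_{i=2}^n\eta_i(t-p)^{-i}$ with $p\in(0,1)$, then $\mathcal Q(R)=-\eta^\top\mathcal H_n(p)\eta$.
\item With $w$ extended by zero to the negative axis,
\[
\frac1{I(p)}=\beta+\int_{[0,\infty)}\Big(\frac1{1+y-p}+\frac1{y+p}\Big)\,dw(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The entire function $\Phi$ has no critical points, and its only finite asymptotic values are $0$ and $1$. The latter follows from $\Phi(-z)=1-\Phi(z)\sim\varphi(z)/z$, which holds uniformly as $z\to\infty$ with $\operatorname{Re}z\ge0$. Consequently $\Phi^{-1}$ continues analytically along every path in $\C\setminus\{0,1\}$; see \cite[Chapter XI]{Nevanlinna}. Continue it from $(0,1)$ into the upper half-plane, and from there to the simply connected domain $\Omega=\C\setminus(-\infty,1]$. Call the result $\psi$. Since $\Phi(\psi(p))=p$ and $\Phi(\R)=(0,1)$, the function $\psi$ takes no real value on $\Omega$. Its imaginary part is positive just above $(0,1)$, and hence on all of $\Omega$.

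Set $w(y)=\pi^{-1}\Imag\psi(1+y)$. The function $\Imag\psi(1+\zeta^2)$ is positive and harmonic for $\operatorname{Re}\zeta>0$. Harnack's inequality gives
\[
w(1)\min(y^{1/2},y^{-1/2})\le w(y)\le w(1)\max(y^{1/2},y^{-1/2}),
\]
which implies (a).

As a holomorphic self-map of the upper half-plane, $\psi$ has a Nevanlinna representation \cite{Donoghue}
\begin{equation}\label{eq:nev}
\psi(p)=\alpha+\beta p+\int_\R\Big(\frac1{s-p}-\frac s{1+s^2}\Big)d\sigma(s),\qquad\alpha\in\R,\ \beta\ge0.
\end{equation}
By Stieltjes inversion and the symmetry $\psi(1-\bar p)=-\overline{\psi(p)}$, the measure $\sigma$ has density $w(s-1)$ for $s>1$, density $w(-s)$ for $s<0$, and no mass in $(0,1)$. So \eqref{eq:nev} also represents $\Phi^{-1}$ on $(0,1)$. There are no atoms at $0$ or $1$, because $p(1-p)\Phi^{-1}(p)\to0$ at both ends.

We have $I'=-\Phi^{-1}$, so $-I[p,p']$ is the average of \eqref{eq:nev} between $p$ and $p'$. The affine terms contribute nothing to the quadratic form when $\sum_i\xi_i=0$. The average of $1/(s-\cdot)$ equals
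\[
\int_s^\infty\frac{dt}{(t-p)(t-p')}\quad\text{if }s>1,\qquad-\int_{-\infty}^s\frac{dt}{(t-p)(t-p')}\quad\text{if }s<0.
\]
Therefore
\[
-\sum_{i,j}\xi_i\xi_jI[p_i,p_j]=\int_1^\infty\!\!\int_s^\infty R(t)^2\,dt\,d\sigma(s)-\int_{-\infty}^0\int_{-\infty}^sR(t)^2\,dt\,d\sigma(s)=\mathcal Q(R).
\]
Both integrals converge by (a), since $R(t)=O(t^{-2})$. The second formula in (b) follows by taking divided differences and letting the points merge, as in the proof of Theorem~\ref{thm:dichotomy}. Dominated convergence justifies the limit.

Finally, extend $I$ to $\Omega$ as $\varphi\circ\psi$, so that $I'=-\psi$ and $\psi'=1/I$. Stieltjes inversion gives $\Imag I(1+y)=-\pi W(y)$. Hence $w'(y)=W(y)/|I(1+y)|^2>0$. Differentiating \eqref{eq:nev} gives
\[
\frac1{I(p)}=\beta+\int_0^\infty\Big(\frac1{(1+y-p)^2}+\frac1{(y+p)^2}\Big)w(y)\,dy
\]
on $(0,1)$, and (c) follows by Fubini's theorem.
\end{proof}

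\begin{theorem}[Level number of the probit link]\label{thm:probit}
For $f=\Phi$ on any interval $[a,b]$,
\[
c\,\Phi(-b)^{-1/2}\le\ell^+(f)\le C\,\Phi(-b)^{-1/2}.
\]
The same bounds hold for $\ell(f)$ with $b$ replaced by $\max(b,-a)$.
\end{theorem}

\begin{proof}
\emph{I. Upper bound.} Take an optimum as in Lemma~\ref{lem:hessian}(b) with $\lambda>0$, and put $q_i=1-p_i$ for its levels. We prove the stronger inequality
\begin{equation}\label{eq:blaschke}
\sum_{i\le r}\sqrt{q_i}\le C.
\end{equation}
Let $\Lambda\ge1$ and suppose the sum is at least $2\Lambda+1$. Choose disjoint sets $A_1,A_2$ of levels, over each of which $\sum\sqrt{q_i}\in[\Lambda,\Lambda+1]$. With $\zeta^2=1-t$, define
\[
B_j(\zeta)=\prod_{i\in A_j}\frac{\zeta+\sqrt{q_i}}{\zeta-\sqrt{q_i}},\qquad T_j(t)=\frac{B_j(\zeta)+B_j(\zeta)^{-1}}2-1 .
\]
Since $B_j(-\zeta)=1/B_j(\zeta)$, each $T_j$ is a real rational function of $t$. Its poles are simple and lie at the $p_i$ with $i\in A_j$, and it vanishes at infinity. So $R=T_1T_2$ has the form $\sum_i\xi_i/(t-p_i)$ with $\sum_i\xi_i=0$. Lemmas~\ref{lem:hessian} and~\ref{lem:rep} give $\mathcal Q(R)\ge0$.

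At $t=1+y$ we have $\zeta=\ii\sqrt y$. Then $B_j$ has modulus one and argument at most $2(\Lambda+1)/\sqrt y$ in absolute value. Thus $|T_j|\le2\min(1,(\Lambda+1)^2/y)$, and the first integral in $\mathcal Q(R)$ is at most $C\Lambda^5$. At $t=-y$ with $1\le y\le3$ we have $1<\zeta\le2$, so $B_j\ge e^{2\Lambda/\zeta}\ge e^\Lambda$. The second integral is therefore at least $2W(1)(\cosh\Lambda-1)^4$. For a large absolute constant $\Lambda$ this contradicts $\mathcal Q(R)\ge0$, which proves \eqref{eq:blaschke}.

Since $q_i\ge\Phi(-b)$, we get $r\le C\Phi(-b)^{-1/2}$. If instead $\lambda<0$, the symmetry $I(1-p)=I(p)$ gives $\sum_i\sqrt{p_i}\le C$, and so $r\le C\Phi(a)^{-1/2}$.

\medskip
\emph{II. Lower bound.} Let $p_0=\Phi(b)$ and $q=1-p_0$. As $\ell^+(f)\ge1$, we may assume $q\le1/8$. Let $2\le n\le q^{-1/2}$. A nonzero function $R=\sum_{i=2}^n\eta_i(t-p_0)^{-i}$ can be written as $\tau^2T(\tau)$, where $\tau=q/(t-p_0)$ and $T$ is a nonzero polynomial of degree at most $n-2$.

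For $t=1+y$ with $q\le y\le1-q$, the variable $\tau$ covers $[q,1/2]$. There $|dy|=q\tau^{-2}|d\tau|$ and $W(y)\ge cy^2\ge cq^2/(4\tau^2)$. For $t=-y$ we have $-q/(y+1/2)\le\tau\le0$. With Lemma~\ref{lem:rep}(a), these facts give
\[
\mathcal Q(R)\ge cq^3\int_q^{1/2}T^2-Cq^4\max_{[-2q,0]}T^2 .
\]
The affine map from $[q,1/2]$ onto $[-1,1]$ sends $[-2q,0]$ into $[-1-16q,-1]$. On that interval, the Legendre polynomial of degree $l\le n$ has modulus at most $(|x|+\sqrt{x^2-1})^l\le e^{6l\sqrt q}\le e^6$. Expanding $T$ in Legendre polynomials and applying Cauchy--Schwarz, we obtain
\[
\max_{[-2q,0]}T^2\le Cn^2\int_q^{1/2}T^2 .
\]
Hence $\mathcal Q(R)>0$ when $n\le cq^{-1/2}$. For these $n$, the matrix $\mathcal H_n(p_0)$ is negative definite. Lemma~\ref{lem:expose} then gives a utility whose unique optimum has $n$ levels.

It remains to see that this utility is increasing. Put $N(t)=(t-1)^st^{n-1-s}$. Substituting Lemma~\ref{lem:rep}(c) into \eqref{eq:increments} and taking residues outside the contour gives
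\[
u(s+1)-u(s)=\beta+\int_{[0,\infty)}\Big(\frac{N(1+y)}{P^*(1+y)}-\frac{N(-y)}{P^*(-y)}\Big)\,dw(y).
\]
The polynomials $N$ and $P^*$ are monic, have degrees $n-1$ and $n$, and have all their roots in $[0,1]$. So the integrand is positive for $y>0$ and nonnegative at $y=0$. This proves the lower bound for $\ell^+(f)$. The bound for $\ell(f)$ follows by also using the reflection $x\mapsto-x$, $u(s)\mapsto u(n-s)$.
\end{proof}

\section{Majority Objectives}\label{sec:majority}

Theorem~\ref{thm:probit} shows that monotonicity of the utility does not give trine solutions for the probit link. We now show that the majority objective does, and we do so over a larger family of polytopes.

Given $a\le v_1\le\dots\le v_n\le b$, let $\mathcal P(\vv)$ be the convex hull of the permutations of $\vv$. By Rado's theorem \cite{MOA}, it is described by
\begin{equation}\label{eq:rado}
\sum_{i\in A}x_i\ge v_1+\dots+v_{|A|}\qquad\text{for all }A\subseteq\{1,\dots,n\},
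\end{equation}
with equality for the full set. The feasible set of \eqref{BK} is the case $\vv=(a,\dots,a,z_0,b,\dots,b)$. In districting, sort a divisible population by a score and cut it into $n$ equal slices with mean scores $v_i$. Then $\mathcal P(\vv)$ is the set of attainable vectors of district means. The \emph{pack-and-crack} points are
\[
\x^{(j)}=(v_1,\dots,v_j,y_j,\dots,y_j),\qquad y_j=\frac{v_{j+1}+\dots+v_n}{n-j},\qquad0\le j\le n-1.
\]
In the case of \eqref{BK}, all of them are trine.

\subsection{S-Shaped Utilities}

Call $u$ \emph{S-shaped} if its increments $d(s)=u(s+1)-u(s)$ form a nonzero, nonnegative, log-concave sequence without internal zeros. Examples are $u(s)=s$ and the indicator of $s\ge k$, for $1\le k\le n$. We use two standard facts. Such sequences are closed under convolution. Also, the elementary symmetric polynomials $e_l$ of $N$ positive numbers satisfy $e_l^2>e_{l-1}e_{l+1}$ for $0\le l\le N$, by Newton's inequalities. Here $e_l=0$ for $l$ outside this range.

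\begin{theorem}\label{thm:shape}
Assume one of the following.
\begin{enumerate}[(a)]
\item $F=\E\,u(S)$ with $u$ S-shaped, $0<f<1$, and $\log f'$ strictly concave.
\item $F=\Pr(S\ge k)$ with $1\le k\le n$, where, given an arbitrary real random variable $Z$, the trials are independent with log-odds $x_i+Z$.
\end{enumerate}
Then every maximizer of $F$ over $\mathcal P(\vv)$, sorted increasingly, either equals $\vv$ or has the form
\[
(v_1,\dots,v_j,z,y,\dots,y)\qquad\text{with }0\le j\le n-2\text{ and }v_{j+1}<z\le y.
\]
\end{theorem}

\begin{proof}
Let $\x\ne\vv$ be a sorted maximizer, with slacks $s_l=\sum_{i\le l}(x_i-v_i)\ge0$. Let $j+1$ be the first index at which $\x$ and $\vv$ differ. Then $x_{j+1}>v_{j+1}$, and $j\le n-2$ because $s_n=0$. Suppose, for a contradiction, that $x_{j+2}<x_n$.

We claim that a small transfer from coordinate $j+1$ to coordinate $j+2$ is feasible. Otherwise, some set $A$ that is tight in \eqref{eq:rado} contains $j+1$ but not $j+2$. With $l=|A|<n$, it indexes $l$ smallest entries of $\x$, and $s_l=0$. The first $j$ entries are smaller than $x_{j+1}$ and $s_{j+1}>0$, so $l\ge j+2$. As $j+2\notin A$, this forces $x_{j+2}=\dots=x_{l+1}$. But $s_l=0$ implies $x_l\le v_l\le v_{l+1}\le x_{l+1}$. Hence $x_i=v_l\ge v_i$ for $j+2\le i\le l$, and $s_l\ge s_{j+1}>0$. This contradiction proves the claim. A small transfer from coordinate $n$ to coordinate $j+2$ is also feasible, since $\mathcal P(\vv)$ is convex and symmetric.

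Rename the coordinates $j+1,j+2,n$ as $1,2,3$, so that $x_1\le x_2<x_3$. Consider case (a). By \eqref{eq:basic},
\[
F_i-F_2=(p_i-p_2)\Gamma_i,\qquad\Gamma_i=I[p_i,p_2]G_i-I(p_2)G_{i2}\qquad(i=1,3).
\]
If $\Gamma_1>0$, then by continuity the first transfer increases $F$, even when $x_1=x_2$. So $\Gamma_1\le0$. The second transfer gives $\Gamma_3\ge0$.

Let $S''$ count the successes among the other $n-3$ trials, and put $c_l=\E\,d(S''+l)$ for $l=0,1,2$. These are consecutive terms of a convolution of log-concave sequences, so $c_1^2\ge c_0c_2$. We have
\[
G_1=c_0+(p_2+p_3)(c_1-c_0)+p_2p_3(c_2-2c_1+c_0)>0,
\]
and symmetric formulas for $G_2$ and $G_3$. Expanding gives
\begin{equation}\label{eq:triple}
G_{23}G_1-G_{12}G_3=(p_3-p_1)(c_1^2-c_0c_2)\ge0 .
\end{equation}
Combining the three inequalities,
\[
I[p_1,p_2]\le I(p_2)\frac{G_{12}}{G_1}\le I(p_2)\frac{G_{23}}{G_3}\le I[p_2,p_3].
\]
This is impossible, because $I'=(\log f')'\circ f^{-1}$ is strictly decreasing.

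In case (b), put $o_i=e^{x_i}$ and $t=e^Z$. Differentiating under the expectation gives
\[
F_i=\tilde I(o_i)\,\frac{\partial e_k(o_1,\dots,o_n)}{\partial o_i},\qquad\text{where}\quad\tilde I(\omega)=\E\Big[\frac{\omega}{1+t\omega}\cdot\frac{t^k}{\prod_l(1+to_l)}\Big].
\]
The second factor in the expectation is bounded. Hence $\tilde I$ is positive and strictly concave in $\omega$, and it and its derivative depend continuously on $(\omega,\x)$. The argument above applies with $o_i$, $e_k$ and $\tilde I$ in place of $p_i$, $G$ and $I$. The right side of \eqref{eq:triple} becomes $(o_3-o_1)(e_{k-2}^2-e_{k-1}e_{k-3})\ge0$, with these polynomials evaluated at the other $n-3$ odds.
\end{proof}

\subsection{Exact Solution for Probit Majorities}

It remains to remove the exceptional value $z$. The second-order condition will show that it can occur only if many districts lie below it, and the majority threshold will rule this out.

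\begin{theorem}[Majority]\label{thm:majority}
Let $f=\Phi$ and $n/2<k\le n$. Every maximizer of $\Pr(S\ge k)$ over $\mathcal P(\vv)$ is a permutation of one of $\x^{(0)},\dots,\x^{(n-1)}$. In particular, every optimal solution of \eqref{BK} with this objective is trine.
\end{theorem}

\begin{proof}
If $k=n$, the objective $\prod_i\Phi(x_i)$ is symmetric and strictly log-concave, so the maximizer is $\x^{(0)}$. Otherwise $2\le k\le n-1$. By Theorem~\ref{thm:shape}, it suffices to exclude a maximizer $(v_1,\dots,v_j,z,y,\dots,y)$ with $v_{j+1}<z<y$ and $m=n-j-1\ge1$ copies of $y$.

\medskip
\emph{I. Stationarity.} The slacks $s_l$ are concave in $l$ on $j+1\le l\le n$, with $s_{j+1}>0=s_n$. So they are positive for $j+1\le l<n$. We may therefore replace $z$ by $z+mt$ and every $y$ by $y-t$, for small $t$ of either sign.

Set aside the $z$-trial and one $y$-trial. Let $S'$ count the successes of the other $n-2$ trials, let $o_i=p_i/(1-p_i)$ be their odds, and put
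\[
\theta=\frac{\Pr(S'=k-2)}{\Pr(S'=k-1)}=\frac{e_{k-2}(o)}{e_{k-1}(o)},\qquad\delta_i=-\frac{\partial\log\theta}{\partial\log o_i}.
\]
Newton's inequalities give $\delta_i>0$, and homogeneity gives $\sum_i\delta_i=1$. Moreover,
\begin{equation}\label{eq:delta}
\delta_i\le\frac{\partial\log e_{k-1}}{\partial\log o_i}\le\theta o_i .
\end{equation}
Let $\gamma\in[0,1]$ be the sum of the $\delta_i$ over the remaining $m-1$ copies of $y$.

The Mills ratio $\rho(x)=\Phi(-x)/\varphi(x)=\int_0^\infty e^{-xs-s^2/2}\,ds$ is decreasing and log-convex, and $1/\rho(x)>x$. Define
\[
h(x)=\rho(x)+\theta\rho(-x),\qquad\tau_x=\frac{\theta\rho(-x)}{h(x)}\in(0,1).
\]
The partial derivative of $F$ in the $z$-coordinate is $F_z=\varphi(z)\varphi(y)\Pr(S'=k-1)\,h(y)$, and symmetrically for $F_y$. Along the path, $dF/dt=m(F_z-F_y)$ and $F_z/F_y=h(y)/h(z)$. So at $t=0$ we have $h(z)=h(y)=:h_0$. Since $\varphi h=1-(1-\theta)\Phi$, it follows that
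\[
\mu:=\frac{1-\theta}{h_0}=\frac{\varphi(z)-\varphi(y)}{\Phi(y)-\Phi(z)} .
\]
This is the mean of a standard normal variable conditioned to lie in $(z,y)$. Put
\[
\kappa=\frac{y-\mu}{\mu-z}>0,\qquad A=\frac{\tau_z}{\tau_y}=\frac{\Phi(z)\varphi(y)}{\Phi(y)\varphi(z)}\in(0,1).
\]

\medskip
\emph{II. The second-order condition forces $j\ge m$.} We have $\partial_x\log h=x-(1-\theta)/h$ and $\partial\log h/\partial\log\theta=\tau_x$. Along the path, $d\log\theta/dt=\gamma\varphi(y)/(\Phi(y)\Phi(-y))$. Optimality therefore gives
\begin{equation}\label{eq:second}
0\ge\frac{d}{dt}\log\frac{F_z}{F_y}\Big|_{t=0}=m(\mu-z)-(y-\mu)+\gamma(1-A)\frac{\tau_y\varphi(y)}{\Phi(y)\Phi(-y)} .
\end{equation}
The last fraction equals $\theta/(h_0\Phi(-y))=1/\rho(y)-\mu$, which exceeds $y-\mu$. Hence
\begin{equation}\label{eq:m}
m\le\kappa\big(A+(1-A)(1-\gamma)\big)\le\kappa .
\end{equation}
If $z+y<0$, then $\mu>(z+y)/2$ and $\kappa<1$, contradicting \eqref{eq:m}. So $z+y\ge0$. Now
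\[
\kappa=\frac{\int_0^{y-z}s\,\varphi(y-s)\,ds}{\int_0^{y-z}s\,\varphi(z+s)\,ds}.
\]
The ratio of the integrands is $\exp\big((z+y)(s-\tfrac{y-z}2)\big)$, which is largest at $s=y-z$. Thus $\kappa\le\varphi(z)/\varphi(y)<1/A$.

Write $o_z$ and $o_y$ for the odds at $z$ and $y$. The first $j$ trials have odds less than $o_z$. By \eqref{eq:delta} and $\tau_z\le A$,
\[
1-\gamma\le j\,\theta o_z=\frac{j\,\tau_z}{1-\tau_z}\le\frac{jA}{1-A}.
\]
Then \eqref{eq:m} gives $m\le\kappa A(1+j)<1+j$. So $j\ge m$.

\medskip
\emph{III. A majority threshold excludes $j\ge m$.} The function $\rho(x)\rho(-x)$ is even and log-convex, and $|z|\le y$. Since $\tau_x(1-\tau_x)=\theta\rho(x)\rho(-x)/h_0^2$ for $x\in\{z,y\}$, we get $\tau_z(1-\tau_z)\le\tau_y(1-\tau_y)$. As $\tau_z<\tau_y$, this means $\tau_z+\tau_y\le1$. In terms of odds,
\[
\theta o_z\le\frac1{\theta o_y}\qquad\text{and}\qquad\theta o_z<1 .
\]

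For the $n-2$ scaled odds $\theta o_i$ we have $e_{k-1}=e_{k-2}$. Raise $m-1$ of the first $j$ scaled odds to $1/(\theta o_y)$, and raise the other $j-m+1\ge1$ of them to $1$. The ratio $e_{k-1}/e_{k-2}$ is strictly increasing in each variable, so the new list has $e_{k-1}>e_{k-2}$.

But the new list consists of $m-1$ reciprocal pairs and some ones, so it satisfies $e_l=e_{n-2-l}$. Being symmetric and log-concave, this sequence has $e_{l+1}\le e_l$ for $l\ge(n-3)/2$. The hypothesis $k>n/2$ says that $l=k-2$ lies in this range. This contradiction completes the proof.
\end{proof}

\begin{corollary}[Majority algorithm]
For $f=\Phi$ and $n/2<k\le n$, a maximizer of $\Pr(S\ge k)$ over $\mathcal P(\vv)$ can be found with $O(n)$ evaluations of $\Phi$ and $O(n^2)$ arithmetic operations.
\end{corollary}

\begin{proof}
For $j=0,\dots,n-1$, update the law of the number of successes among the first $j$ trials. Combine it with the binomial tail probabilities of the pooled trials to obtain $F(\x^{(j)})$. Each step takes $O(n)$ operations.
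\end{proof}

Some restriction on the threshold is necessary.

\begin{prop}
For $f=\Phi$, $k=2$ and all large $n$, there is an instance of \eqref{BK} in which no $\x^{(j)}$ maximizes $\Pr(S\ge k)$.
\end{prop}

\begin{proof}
Fix $0<z<y$, and choose $\theta>0$ so that $h(z)=h(y)$. Choose $a$ with $(n-2)\Phi(a)/\Phi(-a)=1/\theta$, so that $a\to-\infty$ as $n\to\infty$. Let $b=y+1$ and $\vv=(a,\dots,a,z-1,b)$. We show that $\x=(a,\dots,a,z,y)$ beats every $\x^{(j)}$.

Keep the first $n-2$ coordinates at $a$, and vary the last two, $z'<y'$, with their sum fixed. At any stationary point, the derivative computed in \eqref{eq:second} equals $2\mu-z'-y'$. This is negative because $z'+y'>0$. So every stationary point is a strict local maximum, and $(z,y)$ is the only one. Thus $\x$ beats $\x^{(n-2)}$ and $\x^{(n-1)}$.

For $j\le n-3$, convexity of $\Phi$ on the negative axis shows that $\E S$ at $\x^{(j)}$ exceeds its value at $(a,\dots,a)$ by at most $3\Phi((a+z+y)/3)=o(1)$. By monotone coupling, $F(\x^{(j)})\le F(a,\dots,a)+o(1)$ uniformly in $j$. On the other hand, the first $n-2$ trials at $\x$ all fail with probability tending to $e^{-1/\theta}$. Hence $F(\x)\ge F(a,\dots,a)+e^{-1/\theta}\Phi(z)\Phi(y)-o(1)$.
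\end{proof}

\section{Conclusion and Future Work}

The number of distinct values in an optimal allocation is controlled by the Loewner matrices of the profile $f'\circ f^{-1}$. This gives a complete description of the analytic links for which a bound of Hoeffding's type holds, and the order of that bound for the probit link. For probit majorities, the optimum is one of $n$ pack-and-crack points. Lemmas~\ref{lem:hessian} and~\ref{lem:rational} move only free coordinates, so the upper bounds derived from them also hold with individual ranges $[a_i,b_i]\subseteq[a,b]$.

Three questions remain. The first is whether Theorem~\ref{thm:shape} holds for the probit link with a common normal shock; our proof of part (b) uses a factorization special to the logit link. The second is to find the exact range of thresholds $k$ for which Theorem~\ref{thm:majority} holds. The third is whether the best index $j$ can be found without examining all $n$ candidates, as it can for the expected-value objective \cite{FHT}.

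\end{document}
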